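# Nonparametric Censored Regression with Heteroscedastic Errors: Optimal Rates and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $y=\max[0,m(z,w)-e]$ with $d$ continuous regressors. The unknown law of $e$ may depend on the $q<d$ regressors $w$, but not on $z$. We assume that the design density is bounded above and away from zero, that censoring is not total at the points compared, that $m$ has Hölder smoothness $\beta$, and that the error law varies in $w$ with smoothness $\alpha$ in a weak sense. We estimate $m$ at an interior point, up to an additive function of $w$, at the rate $n^{-\gamma}$, where
$$\gamma=\min\Big\{\frac1A,\ \frac{2}{A+q/\alpha},\ \frac{\alpha+1}{A+q}\Big\},\qquad A=2+\frac d\beta .$$
No error density or moment is needed. If the errors have conditional mean zero and bounded variance, and a known region is uncensored, the rate holds for $m$ itself. Lower bounds show that $\gamma$ is the minimax exponent. Hence the uncensored rate is attainable if and only if $\alpha\ge q\beta/(2\beta+d)$. In that range the estimator is asymptotically normal under continuity and bandwidth conditions.

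JEL Codes: C14, C24, C13

Keywords: Censored Regression, Tobit, Heteroscedasticity, Minimax Rate, Matching

## 1 Introduction

Suppose we observe $Y_i=\max[0,m(X_i)-e_i]$ and $X_i=(Z_i,W_i)\in[0,1]^p\times[0,1]^q$, where $p\ge1$, $q\ge0$ and $d=p+q$. Given $X_i$, the error has an unknown distribution function $F(\cdot|W_i)$. For example, $Y$ may be purchases, $Z$ a price, and $W$ household characteristics that affect the whole distribution of tastes.

Lewbel and Linton (2000, 2002), hereafter LL, treat independent errors, that is, $q=0$. Their main limit theorem (Theorem 5 of the 2000 version, whose numbering we use) gives an asymptotically normal estimator of $m(x)$ that converges at the uncensored rate. Their Section 7.1 shows that identification survives when the error law depends on all but one regressor, but gives no rate for that model.

This paper determines when the conclusion of their theorem extends to that model, and what replaces it otherwise. Let $\beta$ be the smoothness of $m$ and $\alpha$ that of $w\mapsto F(\cdot|w)$, and put
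$$A=2+\frac d\beta,\qquad \alpha_*=\frac qA,\qquad
\gamma=\begin{cases}1/A=\beta/(2\beta+d),&\alpha\ge\alpha_*,\\ 2/(A+q/\alpha),&\alpha<\alpha_*,\ \alpha\le1,\\ (\alpha+1)/(A+q),&1<\alpha<\alpha_*.\end{cases}\tag{1}$$
This is the minimum displayed in the abstract. We assume a design density bounded above and away from zero, and less than total censoring (Section 4.1).

- Theorem 2 attains the rate $n^{-\gamma}$ for $m$ up to an additive function of $w$. It attains the same rate for $m$ itself when the errors have conditional mean zero and bounded variance and a known region is uncensored.
- Theorem 3 gives matching lower bounds. They are sharp up to constants in the first two ranges of (1), and up to an arbitrarily small power of $n$ in the third.
- Theorem 4 gives asymptotic normality when $\alpha\ge\alpha_*$, under continuity and bandwidth conditions.

In uncensored regression, mean zero errors with bounded variance may depend on $X$ in any way without affecting the rate. Under censoring, heteroscedasticity costs a power of $n$ exactly when $\alpha<\alpha_*$. The upper bounds are also an improvement when $q=0$, because they allow every $\beta>0$ and errors with atoms or no moments.

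Mammen, Rothe and Schienle (2012) analyze the LL estimator through their theory of generated regressors, with independent errors and smooth reduced forms. Chen, Dahl and Khan (2005) allow heteroscedasticity of location-scale form. Linton, Mammen, Nielsen and Van Keilegom (2011) estimate regressions from filtered data through hazards. Altonji, Ichimura and Otsu (2012) recover average derivatives in nonseparable censored models. We know of no earlier minimax result for the present model.

Our methods draw on two literatures. Censoring observations a second time to make them comparable is the device of Honoré and Powell (1994). The other tools come from uncensored problems. Gao and Han (2020) discard poor matches in estimating treatment effects, and obtain an exponent of the second form in (1) for smoothness at most one. Dobriban, Mukherjee, Robins and Wang (2026) correct a close pair by a polynomial fitted to more distant points, and we use this two-scale idea. Lower bounds from correlated random perturbations follow Robins et al. (2009) and Kennedy et al. (2024). Aronow and Lopatto (2026) showed how a rough design limits variance estimation above smoothness one. Hou and Li (2026) give nearly matching bounds for pointwise treatment effects under rough design.

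In treatment effect problems, a control group reveals the nuisance function. Here the nuisance is a conditional distribution. It enters nonlinearly, and in general it is seen only through observations whose own value of $m$ is unknown.

## 2 The Censored Regression Function

Fix a bounded smooth function $\psi$ that vanishes on $(-\infty,0]$, has $\psi'>0$ on $(0,\infty)$, and has bounded and integrable derivatives of all positive orders. An example is $\psi(y)=e^{-1/y}$ for $y>0$. Define
$$\Psi(t,w)=E[\psi(t-e)|W=w].$$
This function is smooth in $t$ whatever the law of $e$.

**Theorem 1** *For $x=(z,w)$ and $u\ge0$,*
$$E[\psi(Y-u)|X=x]=\Psi(m(x)-u,w).\tag{2}$$
*If $m(z,w)\ge m(z',w)$ and $\Pr(Y>0|z',w)>0$, then $m(z,w)-m(z',w)$ is the only $u\ge0$ for which $E[\psi(Y-u)|z,w]=E[\psi(Y)|z',w]$.*

PROOF. When $Y=0$, both $\psi(Y-u)$ and $\psi(m(X)-e-u)$ vanish. Otherwise they are equal. This proves (2). The function $\Psi(\cdot,w)$ is nondecreasing, and its derivative at $m(z',w)$ is $E[\psi'(Y)|z',w]>0$. ■

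Theorem 1 restates the Honoré–Powell device with a smooth $\psi$. Without a location restriction on $e$, only differences in $z$ are identified. We therefore fix a closed cube $B\subset[0,1]^p$ and define
$$\bar m(w)=\frac1{|B|}\int_Bm(z,w)\,dz,\qquad \theta(z,w)=m(z,w)-\bar m(w).$$
The function $\theta$ has the same differences and derivatives in $z$ as $m$. When $q=0$, it is $m$ minus a constant.

For a constant $\hat c$ with $\hat c+\theta(X)\ge0$, equation (2) shows that $E[\psi(Y-\hat c-\theta(X))|X]$ depends on $W$ alone. We remove this function by comparing observations with nearby $W$. To obtain enough matches, we let the comparison observations range over all of $B$. This requires a preliminary estimate of $\theta$ throughout $B$.

## 3 Estimation

Fix an interior point $x_0=(z_0,w_0)$. If $q\ge1$ and $\alpha>\alpha_*$, replace $\alpha$ by $\alpha_*$, which leaves $\gamma$ unchanged. Then $\alpha\le\alpha_*<\beta$. The estimate is set to zero whenever a step below is undefined.

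### 3.1 Blocks and Cells

The tuning parameters are $k$, $\nu$, a bandwidth $h$ and a degree $D<\beta$. From the first $\lceil2(k+3)\nu\rceil$ observations, take $k+3$ disjoint blocks with independent Poisson($\nu$) sizes. The observations after the first $\lceil2(k+3)\nu\rceil$ form the *main sample*. Put
$$\eta=1/\log n,\qquad\delta=\nu^{-\gamma},\qquad b=\delta^{1/\beta},\qquad\pi=\nu^{\gamma A-1}\le1 .$$
Let $\mathcal W$ be the cube of side $2b$ centered at $w_0$. Divide it into cubic *cells* of side $\ell\asymp\nu^{-1/q}$, and put $\ell_0=\pi^{1/q}\ell$. From (1),
$$\nu b^d\pi=\delta^{-2},\qquad \ell_0^{\min(\alpha,1)}\,\ell^{\max(\alpha-1,0)}\asymp\delta.\tag{3}$$

Choose disjoint small subcubes of $[0,1]^q$ such that any selection of one point from each is unisolvent for polynomials of degree less than $\alpha$, with uniformly bounded Lagrange polynomials. Small neighborhoods of one unisolvent set will do. Rescale these subcubes to each cell.

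A cell is *active* for a block if each of its subcubes contains the $W$ of an observation with $Z\in B$. The first such observation in each subcube is a *node*, and $\lambda_j(w)$ denotes the Lagrange polynomial of node $j$. A point of an active cell is *covered* if it is within $\ell_0$ of the first node in the maximum norm.

When $q=0$, attach an artificial uniform variable $W_i$ to each observation. Take $\mathcal W=[0,1]$, cells of length $\ell_0=\ell\asymp1/\nu$, and one node per cell. This variable is used only to form cells, and no polynomial or kernel depends on it.

### 3.2 The Censored Regression Function and its Derivatives

*Step 1: a pilot.* Divide $[0,1]^d$ into bins of side $\asymp n^{-1/(2d)}$. Let $\hat\Psi_z(u)$ be the mean of $\psi(Y_i-u)$ over the observations of block 1 in the bin containing $(z,w_0)$. For $z\in B\cup\{z_0\}$, define
$$\tilde g(z)=\inf\Big\{u\ge0:\ \hat\Psi_z(u)\le\min_{z'\in B\cup\{z_0\}}\hat\Psi_{z'}(3\eta)\Big\},\qquad \hat c=\frac1{|B|}\int_B\tilde g .$$

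*Step 2: an estimate on $B\times\mathcal W$.* Divide $B$ into $J\asymp b^{-p}$ equal cubes. Let $\mathcal S$ consist of the functions $u$ that are polynomials of degree less than $\beta$ on the product of each cube with $\mathcal W$, and that satisfy $\int_Bu(z,w)dz=0$ for every $w$. Let $\|u\|^2$ be the mean of $u^2$ over $B\times\mathcal W$.

Take nodes from block 2. Call a cell $Q$ *complete* if block 3 has an observation with $Z\in B$ whose $W$ is a covered point of $Q$. With $i$ the first such observation, put $\Delta_Qv=v_i-\sum_j\lambda_j(W_i)v_j$. Define
$$\mathcal M(\vartheta,u)=\sum_{Q\text{ complete}}\Delta_Qu(X)\;\Delta_Q\psi\big(Y-\hat c-\vartheta(X)\big).$$
Let $\hat\vartheta$ minimize $\sup_{u\in\mathcal S,\|u\|\le1}|\mathcal M(\vartheta,u)|$ over $\Theta=\{\vartheta\in\mathcal S:\|\hat c+\vartheta-\tilde g\|_\infty\le\eta\}$.

*Step 3: a local fit.* Let $K$ be a bounded probability density supported on $[-1,1]^d$ and bounded away from zero near the origin. Let $\phi(u)$ list the monomials of degree at most $D$, beginning with 1. For $i$ in the main sample, let $K_i$ and $\phi_i$ be these functions evaluated at $(X_i-x_0)/h$.

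Let $k_i$ be the number of the last $k$ blocks that cover $W_i$, and let $\chi_i=I(k_i\ge1)$. Set $c_{ij}=\lambda_j(W_i)/k_i$ for the nodes of those blocks in the cell of $W_i$, and $c_{ij}=0$ otherwise. Put
$$\hat\mu_i=\sum_jc_{ij}\,\psi\big(Y_j-\hat c-\hat\vartheta(X_j)\big).$$
With $\bar\psi(y)=\int_0^y\psi$, let $\hat{\mathbf a}$ minimize the convex function
$$\sum_i\chi_iK_i\big\{\bar\psi(Y_i-\hat c-\phi_i'\mathbf a)+\hat\mu_i\,\phi_i'\mathbf a\big\}.\tag{4}$$
The first coordinate of $\hat{\mathbf a}$ is $\hat\theta(x_0)$. The derivative $\partial^{\mathbf j}\theta(x_0)$ is estimated by $\mathbf j!\,h^{-|\mathbf j|}\hat a_{\mathbf j}$.

The *rate tuning* is $k=1$, $\nu=n/20$ and $h=b$, with $D$ the largest integer below $\beta$.

### 3.3 The Level

Let $x_1=(z_1,w_0)$, with $z_1$ the center of $B$. When there is no censoring near $x_1$, we use
$$\hat m(x_0)=\hat\theta(x_0)-\hat\theta(x_1)+\hat r(x_1).\tag{5}$$
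Here $\hat\theta(x_1)$ always uses the rate tuning. The term $\hat r$ is the ordinary local polynomial regression of $Y$ on $X$, with the largest degree below $\beta$ and bandwidth $n^{-1/(2\beta+d)}$.

## 4 Asymptotic Properties

### 4.1 Assumptions

Write $\|\cdot\|_{C^s}$ for the Hölder norm, with $C^s=C^{s-1,1}$ for integer $s$. Fix $\alpha,\beta,L,\kappa>0$ and $0<\underline f<1<\bar f$.

**Assumption A1.** The observations are i.i.d., the law of $e$ given $X$ is $F(\cdot|W)$, and the density of $X$ satisfies $\underline f\le f\le\bar f$ on $[0,1]^d$.

**Assumption A2.** $\|m\|_{C^\beta}\le L$ and $\|\Psi\|_{C^\alpha(\mathbb R\times[0,1]^q)}\le L$.

**Assumption A3.** With $t_*=\min\{m(z,w_0):z\in B\cup\{z_0\}\}$, we have $\Pr(\kappa\le t_*-e\le1/\kappa\,|\,W=w_0)\ge\kappa$.

**Assumption A4** (used only for the level). $E(e|W)=0$ and $E(e^2|W)\le L$. Also $\Pr(Y=0|z,w)=0$ whenever $z\in B$ and $|w-w_0|\le\kappa$.

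Let $\mathcal P$ be the class of models satisfying A1–A3, and $\mathcal P_0$ the subclass that also satisfies A4.

REMARK. The condition on $\Psi$ is automatic when $q=0$ and $L$ is large. For large $L$ it also holds if $\|F(t|\cdot)\|_{C^\alpha}$ is bounded uniformly in $t$, because $\Psi(t,w)=\int\psi'(t-v)F(v|w)dv$. No smoothness of $F$ in $t$ is needed. For a fixed model, A3 holds for some $\kappa$ exactly when $s(x)=\Pr(Y>0|X=x)$ is positive on $(B\cup\{z_0\})\times\{w_0\}$.

### 4.2 Rate of Convergence

**Theorem 2** *With the rate tuning, uniformly over $\mathcal P$,*
$$\hat\theta(x_0)-\theta(x_0)=O_p(n^{-\gamma}),$$
*and the estimate of $\partial^{\mathbf j}\theta(x_0)$ has error $O_p(n^{-\gamma(1-|\mathbf j|/\beta)})$ for $|\mathbf j|<\beta$. Uniformly over $\mathcal P_0$, $\hat m(x_0)-m(x_0)=O_p(n^{-\gamma})$.*

**Theorem 3** *Let $z_0\notin B$, let $L$ be sufficiently large, and let $\kappa$ be sufficiently small. If $\alpha\le1$ or $\alpha\ge\alpha_*$, there is $c>0$ such that for all large $n$,*
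$$\inf_{T}\sup_{P\in\mathcal P_0}P\big(|T-m(x_0)|\ge cn^{-\gamma}\big)\ge1/4,$$
*where $T$ ranges over all estimators. If $1<\alpha<\alpha_*$, this holds with $n^{-\gamma'}$ in place of $cn^{-\gamma}$, for every $\gamma'>\gamma$. Both statements also hold for $\theta(x_0)$.*

REMARKS.

1. Since $\gamma<1/A$ when $\alpha<\alpha_*$, the uncensored rate is attainable if and only if $\alpha\ge\alpha_*$. The loss is due to censoring. If $m(X)-e$ were observed, local polynomials would attain $n^{-1/A}$ throughout $\mathcal P_0$.
2. Take $\beta=2$ and dependence on all but one regressor. Then $\alpha_*=2(d-1)/(d+4)$, so Lipschitz dependence suffices if and only if $d\le6$.

### 4.3 Distribution of the Censored Regression Function Estimator

Let $\mathbf M=\int K\phi\phi'$, and let $K^*$ be the first coordinate of $\mathbf M^{-1}\phi K$. Define
$$\mathfrak b_h=\int K^*(u)\,\theta(x_0+hu)\,du-\theta(x_0),\qquad V=\frac{\operatorname{var}[\psi(t_*-e)|W=w_0]}{\{E[\psi'(t_*-e)|W=w_0]\}^2}.$$

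**Theorem 4** *Suppose A1–A3 hold with $\alpha\ge\alpha_*$, $f$ is continuous at $x_0$, and $F(\cdot|w)$ is weakly continuous at $w_0$. Suppose $nh^d\to\infty$, $nh^{d+2\beta}\to0$ and $nh^{d+2D+2}=O(1)$. Take $\nu=n/k^2$, where $k\to\infty$, $k\le\log n$ and $k^2(nh^{d+2\beta})^{d/(2\beta+d)}\to0$. Then*
$$\sqrt{nh^d}\,\big(\hat\theta(x_0)-\theta(x_0)-\mathfrak b_h\big)\Longrightarrow N\Big(0,\ \frac{V}{f(x_0)}\int K^{*2}\Big).$$
*Under A4 the same holds with $\hat m(x_0)-m(x_0)$ in place of $\hat\theta(x_0)-\theta(x_0)$.*

REMARKS.

1. With $D=1$ and any $\beta>2$, the bandwidth conditions reduce to $nh^d\to\infty$ and $nh^{d+4}=O(1)$. This is the range in LL's Theorem 5, whose assumptions give $m$ three derivatives. For $q=0$, $\mathfrak b_h$ is the usual uncensored smoothing bias of $m$.
2. If $m(\cdot,w_0)\ge m(x_0)$ on $B$, then $V=\operatorname{var}[\psi(Y)|x_0]/\{E[\psi'(Y)|x_0]\}^2$. This is the case under A4 whenever $s(x_0)<1$. Take $\psi'(y)=\exp\{-1/(Ty)-y/T\}$ and let $T\to\infty$. If $E(Y^2|x_0)<\infty$, then $V$ tends to LL's factor $\operatorname{var}(Y|x_0)/s^2(x_0)$.
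3. Other choices of $\psi$ can do better. If $Y$ given $Y>0$ is standard exponential at $x_0$, LL's factor is $(2-s)/s$. As $\psi$ approaches $I(y>0)$, $V$ tends to $(1-s)/s$.

## 5 Conclusions

Under A1–A3, the uncensored rate survives heteroscedasticity of unknown form exactly when $\alpha\ge\alpha_*$, and (1) gives the minimax exponent for all $\alpha$, $\beta$, $p$ and $q$.

The results have several limits. The estimator uses $\alpha$ and $\beta$, and Step 2 is not a convex problem. Assumption A4 is stronger than LL's support condition, which allows the uncensored set to be a single point. The lower bounds use design densities with no common modulus of continuity, so a smooth design may permit faster rates below the threshold. For $1<\alpha<\alpha_*$, a factor $n^{o(1)}$ remains undetermined. We do not treat discrete regressors or truncated samples.

## A Appendix

Constants $c,C$ do not depend on $n$ or on the model in $\mathcal P$. We write "whp" for "with probability tending to one, uniformly over $\mathcal P$." The blocks fit into their part of the sample whp, so we treat them as independent Poisson samples, independent of the main sample.

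We use two consequences of the equivalence of norms on polynomials. First, every cube $\mathcal V\subset\mathbb R^q$ has finitely many disjoint subcubes $\mathcal V_l$, of fixed relative size and position, such that
$$\sum_l\inf_{\mathcal V_l}P^2\ge c\sup_{\mathcal V}P^2\quad\text{for all polynomials $P$ of degree less than }\beta.\tag{6}$$
Small neighborhoods of a unisolvent set have this property. Second, for $u\in\mathcal S$,
$$\sup_w\int_Bu(z,w)^2dz\le C\|u\|^2,\qquad\|u\|_\infty^2\le CJ\|u\|^2.\tag{7}$$

For each block, cells are active independently, with probability at least $c$. The covered part of an active cell has volume $\asymp\pi/\nu$.

### A.1 Main Results

Put
$$t(w)=\bar m(w)-\hat c,\qquad\mu(w)=\Psi(t(w),w),\qquad\sigma=\partial_t\Psi(t_*,w_0).$$
The proofs rest on three lemmas, which are proved in Section A.3.

**Lemma 1.** *We have $\sigma\ge c$, and the following hold whp.*

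*(a) $|\tilde g(z)-m(z,w_0)+t_*-3\eta|\le n^{-c}$ on $B\cup\{z_0\}$, and $\|\mu\|_{C^\alpha}\le C$.*

*(b) Let $x\in B\times\mathcal W$ or $|x-x_0|_\infty\le b$, and let $|\vartheta-\theta(x)|\le2\eta$. Then $\hat c+\vartheta\ge0$ and, conditionally on block 1,*
$$E[\psi(Y-\hat c-\vartheta)|X=x]=\mu(w)+\{\sigma+O(\eta)\}\{\theta(x)-\vartheta\},$$
$$E[\psi'(Y-\hat c-\vartheta)|X=x]=\sigma+O(\eta).$$

From now on we condition on block 1 and work on this event.

**Lemma 2.** *At every covered point $w$, $|\mu(w)-\sum_j\lambda_j(w)\mu(W_j)|\le C\delta$.*

**Lemma 3.** *Every $\vartheta\in\Theta$ satisfies $\|\vartheta-\theta\|_\infty\le2\eta$, and $\sup_{w\in\mathcal W}\int_B|\hat\vartheta-\theta|(z,w)\,dz=O_p(\delta)$.*

PROOF OF THEOREMS 2 AND 4. Put $n_h=nh^d\pi$. With the rate tuning, $n_h\asymp\delta^{-2}$. In Theorem 4, $\pi=1$ and $\delta=o(n_h^{-1/2})$. In both cases $h\le b$ and $\nu h^q\to\infty$.

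Let $\phi_i'\mathbf a^*$ be the Taylor polynomial of $\theta$ at $x_0$ of degree $D$. Its error is $O(h^{\beta'})$, where $\beta'=\min(\beta,D+1)$. In both cases $h^{\beta'}=O(n_h^{-1/2})$.

*The design.* Let $G=n_h^{-1}\sum_i\chi_iK_i\phi_i\phi_i'$. Apply (6) to the $w$-side of a cube on which $K_i\ge c$. By Chernoff's inequality for the number of active cells, the covered set occupies a fraction at least $c\pi$ of each $\mathcal V_l$, whp. Given the blocks, the mean of $G$ therefore has eigenvalues in $[c,C]$. The entries of $G$ have conditional variance $O(1/n_h)$. Hence the eigenvalues of $G$ lie in $[c,C]$ whp.

*The score.* The gradient of (4) at $\mathbf a^*$ is $-n_hS$, where
$$S=n_h^{-1}\sum_i\chi_iK_i\phi_i\{\psi(Y_i-\hat c-\phi_i'\mathbf a^*)-\hat\mu_i\}.$$
Let $U_i$ and $U_j$ be $\psi(Y_i-\hat c-\phi_i'\mathbf a^*)$ and $\psi(Y_j-\hat c-\hat\vartheta(X_j))$, each centered given all regressors and the first three blocks. These variables are bounded and conditionally independent. By Lemmas 1–3, the expression in braces equals
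$$U_i+\{\sigma+O(\eta)\}\{\theta(X_i)-\phi_i'\mathbf a^*\}-\sum_jc_{ij}U_j+O\Big(\delta+\sum_j|c_{ij}|\,|\hat\vartheta-\theta|(X_j)\Big).\tag{8}$$

The weights $c_{ij}$ depend on the last $k$ blocks only through the values of $W$ and the indicators $I(Z\in B)$. Given these, each node's $Z_j$ has a bounded density on $B$ and is independent of $\hat\vartheta$. Since $\sum_j|c_{ij}|\le C$, Lemma 3 and Markov's inequality show that the last term of (8) contributes $O_p(\delta)$ to $S$.

The contribution $S_1$ of the third term has conditional variance at most
$$Cn_h^{-2}\Big\{\sum_i\chi_iK_i/k_i+\sum_{i\ne i'}\chi_i\chi_{i'}K_iK_{i'}\,I(W_i,W_{i'}\text{ share a cell})\Big\}.$$
The kernel meets $O(\nu h^q)$ cells. The expectation of the second sum is thus at most
$$Cn^2\nu h^q(h^p\pi/\nu)^2=Cn_h(n/\nu)h^p\pi=o(n_h).$$
The first sum is $O_p(n_h)$, so $S_1=O_p(n_h^{-1/2})$. The first two terms of (8) also contribute $O_p(n_h^{-1/2})$. Hence $S=O_p(n_h^{-1/2})$.

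*The expansion.* By Lemma 1(b), the Hessian of (4) at $\mathbf a^*$, divided by $n_h$, is $\sigma G+o_p(1)$. This normalized Hessian is Lipschitz in $\mathbf a$ with constant $O_p(1)$. By convexity, (4) has a unique minimizer whp, and
$$\hat{\mathbf a}-\mathbf a^*=\{\sigma G+o_p(1)\}^{-1}S.\tag{9}$$
This proves the assertions about $\theta$ in Theorem 2.

*The limit law.* In Theorem 4 an active cell is entirely covered. So, given $W_i$, the count $k_i$ is binomial with $k$ trials and success probability at least $c$. It follows that $\Pr(\chi_i=0)\le e^{-ck}$ and $E(\chi_i/k_i)\le C/k$. Hence $S_1=o_p(n_h^{-1/2})$ and $G\to_pf(x_0)\mathbf M$.

The second term of (8) contributes
$$\sigma f(x_0)\int K(u)\phi(u)\{\theta(x_0+hu)-\phi(u)'\mathbf a^*\}\,du+o_p(h^{\beta'}).$$
Through (9), this becomes $\mathfrak b_h+o_p(n_h^{-1/2})$ in the first coordinate.

Lemma 1(a) gives $t(w_0)\to t_*$. By weak continuity, the conditional variance of $U_i$ tends to $\sigma^2V$, uniformly on the support of the kernel. The conditional Lindeberg theorem, applied to $n_h^{-1/2}\sum_i\chi_iK_i\phi_iU_i$, gives the stated limit.

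*The level.* Assumption A3 at $x_0$ implies A3 at $x_1$ with a smaller $\kappa$, since $m$ is bounded. Thus $\hat\theta(x_1)-\theta(x_1)=O_p(n^{-\gamma})$. Under A4, the data near $x_1$ form an ordinary regression with mean $m$ and bounded variance. The usual bias and variance bounds give $\hat r(x_1)-m(x_1)=O_p(n^{-1/A})$ (Stone, 1980). Finally, $m(x_0)=\theta(x_0)-\theta(x_1)+m(x_1)$. In Theorem 4 the two added errors are $o_p(n_h^{-1/2})$. ■

### A.2 Lower Bounds

PROOF OF THEOREM 3. Let $F^-$ and $F^+$ be mean zero laws with smooth densities. Take $F^-$ supported on $[-1,1]$. Take $F^+$ supported on $(-\infty,1]$, with $F^+(t)=c_0e^t$ for $t\le-1$ and a small $c_0>0$. For a small function $\zeta$, put
$$F(\cdot|w)=\tfrac12\{1+\zeta(w)\}F^++\tfrac12\{1-\zeta(w)\}F^- .$$
Let $m_0$ be a smooth function of $z$ that equals $-2$ near $z_0$ and $2$ on $B$. We change it only near $x_0$, and by less than 1. These models lie in $\mathcal P_0$ provided $f$ obeys its bounds and $\|m\|_{C^\beta}$ and $\|\zeta\|_{C^\alpha}$ are bounded. They share the same $\bar m$, so it suffices to consider $m(x_0)$.

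Near $z_0$, $\Pr(Y>y|x)=\frac12c_0\{1+\zeta(w)\}e^{m(x)-y}$ for $y\ge0$. A change in $m$ there is therefore equivalent to a change in $\zeta$. Let $P_0(\cdot|x)$ be the law of $Y$ when $m=m_0$ and $\zeta=0$. At every $x$, the density of $Y$ relative to $P_0(\cdot|x)$ is
$$1+\big[\{1+\zeta(w)\}e^{m(x)-m_0(x)}-1\big]\Gamma(x,y),\tag{10}$$
for a fixed function $\Gamma$ with $|\Gamma|\le1$.

Let $a(x)=a_0((x-x_0)/h)$. Here $a_0$ is smooth and supported on $[-1,1]^d$, with $|a_0|\le1$, $a_0(0)=1$ and $\int a_0(z,w)dz=0$ for every $w$. Let $\tau>0$ be a small constant, and write $H^2$ for squared Hellinger distance. By Le Cam's two-point argument, it suffices to find two mixtures at small Hellinger distance whose values of $m(x_0)$ are separated by the claimed order. The symbols $h,\delta,\ell$ are redefined in each case.

*Case 1: $\alpha\ge\alpha_*$.* Take $f=1$, $\zeta=0$, $h=n^{-1/(2\beta+d)}$ and $m=m_0\pm ch^\beta a$. By (10), $H^2\le Cc^2nh^{d+2\beta}=Cc^2$.

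*Case 2: $\alpha<\alpha_*$ and $\alpha\le1$.* Put $\delta=n^{-\gamma}$, $h=\delta^{1/\beta}$, $\ell=\delta^{1/\alpha}$ and $\rho=c\delta$. Then $n\ell^q\to0$ and $\delta^2h^dn^2\ell^q=1$.

Choose a smooth $\varphi$ supported in $(-1,1)^q$ with $\sum_{j\in\mathbb Z^q}\varphi^2(\cdot-j)=1$. Let $\xi(w)=\sum_j\varsigma_j\varphi(w/\ell-j)$, with independent random signs $\varsigma_j$. The two mixtures are
$$f=1+\tau a\xi,\qquad\zeta=\pm\rho\xi,\qquad m=m_0-\log(1\pm\tau\rho a).$$
Under both, $W$ is uniform whatever the signs. Condition on $W_1,\dots,W_n$, and join $i$ to $i'$ when $|W_i-W_{i'}|_\infty\le2\ell$. Different components of this graph involve different signs, so they are independent.

Since $E\xi(w)=0$ and $E\xi(w)^2=1$, the product of $f$ and (10) has expectation 1. An isolated observation therefore has the same law under both mixtures. On a larger component $\mathcal C$, the two mixture densities agree where all $a(X_i)$ vanish, by the symmetry $\xi\to-\xi$.

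Given $\xi$ and the regressors, the responses in $\mathcal C$ are at squared Hellinger distance at most $C|\mathcal C|\rho^2$. Given the $W_i$, the probability that some $a(X_i)$ is nonzero is at most $Ch^p\#\{i\in\mathcal C:|W_i-w_0|_\infty\le h\}$. Convexity and subadditivity of $H^2$ give
$$H^2\le C\rho^2h^p\cdot nh^q\cdot\sup_wE\big[|\mathcal C_1|\,I(|\mathcal C_1|\ge2)\,\big|\,W_1=w\big],$$
where $\mathcal C_1$ is the component of observation 1. Counting labeled trees,
$$\Pr(|\mathcal C_1|\ge j\,|\,W_1)\le\binom{n-1}{j-1}j^{j-2}(4\ell)^{q(j-1)}\le(Cn\ell^q)^{j-1}.$$
Thus $H^2\le C\rho^2h^dn^2\ell^q=Cc^2$, which is small for small $c$.

*Case 3: $1<\alpha<\alpha_*$.* Fix a small $\varepsilon>0$ and an integer $M\ge2/\varepsilon$. Define
$$\ell^q=n^{-1-\varepsilon},\quad\rho=\ell^\alpha,\quad\delta^{A+q}=n^{-(1+\varepsilon)(\alpha+1)-q\varepsilon},\quad h=\delta^{1/\beta},\quad R=n^{-\varepsilon}\rho/\delta .$$
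As $\varepsilon\to0$, the exponent of $1/\delta$ tends to $\gamma$. For small $\varepsilon$ we have $h/\ell\to\infty$, and $R$ grows as a power of $n$ because $\alpha A<q$. Also
$$\delta^2h^d\ell^{-q}R^{-q}=1.\tag{11}$$

Consider the cells $Q=\ell(j+[0,1)^q)$, $j\in(\frac12\mathbb Z)^q$, that meet $\{|w-w_0|_\infty\le h\}$. There are $O((h/\ell)^q)$ of them, and they form $2^q$ families of disjoint cells. Let $\chi_Q$ be rescaled translates of one smooth function that form a partition of unity, each compactly supported in the interior of $Q$. Define $a_Q$ by $1+\delta a_Q=\exp(\delta a\chi_Q)$, so that $|a_Q|\le2$. Fix a smooth $\tilde\chi$ that equals 1 on the support of $\chi_Q$ and is compactly supported in the interior of $Q$.

Let $E_1$ be the bounded measurable functions on $[0,1]^p\times Q$, with the supremum norm. Let $E_2$ be the $\lceil\alpha\rceil$ times continuously differentiable functions of $w$ that vanish outside the support of $\tilde\chi$. Its norm is the supremum of the derivatives up to that order, after rescaling $Q$ to the unit cube. Put
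$$\mathcal U=\{(g,\xi):\|g-1\|_{E_1}\le\tau,\ \|\xi\|_{E_2}\le1\}.$$

**Lemma 4.** *For large $n$ there are countably supported probability measures $\Pi_0,\Pi_1$ on $\mathcal U$, and functions $\omega_i(w_1,\dots,w_k)\in[0,1]$, with the following properties for every $k\le M$.*

*(a) For all $x_1,\dots,x_k\in[0,1]^p\times Q$ and $S\subset\{1,\dots,k\}$, the function $\mathfrak m=\prod_{i\le k}g(x_i)\prod_{i\in S}\{1+\rho\xi(w_i)\}$ satisfies*
$$\int\mathfrak m\,d\Pi_0=\prod_{i\in S}\{1+\delta a_Q(x_i)\omega_i\}\int\mathfrak m\,d\Pi_1 .$$

*(b) For each $w_i$, the set of $(w_j)_{j\ne i}$ on which $\omega_i\ne1$ has relative volume at most $CR^{-q}\log^MR$.*

Under hypothesis $\iota\in\{0,1\}$, draw $(g_Q,\xi_Q)$ from the measure $\Pi_\iota$ of cell $Q$, independently over cells. Extend $g_Q$ by 1 outside its cell. Put
$$g=\prod_Qg_Q,\qquad f=g\Big/\!\int g,\qquad1+\zeta=\prod_Q(1+\rho\xi_Q),\qquad m=m_0+\iota\delta a .$$
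For small $\tau$ these models lie in $\mathcal P_0$. Suppose we observe a Poisson process with intensity $4n\,g(x)\,dx\,P(dy|x)$. With probability tending to one it supplies $n$ i.i.d. observations from the model. So it suffices to show that the two Poisson mixtures merge in Hellinger distance.

Pass from hypothesis 0 to hypothesis 1 one family at a time. For each cell of the family, replace $\Pi_0$ by $\Pi_1$ and multiply $e^m$ by $1+\delta a_Q$. Formula (10) applies at every intermediate stage. By convexity we may condition on the variables of the other families. The cells of the current family are then independent, and nothing changes outside them.

In cell $Q$, let $\mathfrak n=4n\,dx\,P_0(dy|x)$, which has mass $\Lambda=4n^{-\varepsilon}$. By (10), the intensity relative to $\mathfrak n$ is
$$I_\iota(x,y)=g_Q(x)\big[u_0+u_1\{1+\rho\xi_Q(w)\}\{1+\iota\delta a_Q(x)\}\big]\in[\tfrac12,2],$$
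where $u_0$ and $u_1$ are bounded functions of $(x,y)$ fixed by the conditioning. For points $o_i=(x_i,y_i)$, put
$$\Delta_k=E_{\Pi_1}\prod_{i\le k}I_1(o_i)-E_{\Pi_0}\prod_{i\le k}I_0(o_i).$$
Then $\Delta_0=0$ and $|\Delta_k|\le2^k$. For $k\le M$, expanding the products and using Lemma 4(a) gives $|\Delta_k|\le C\delta\sum_i|a_Q(x_i)|(1-\omega_i)$. By Lemma 4(b),
$$\int\Delta_k^2\,d\mathfrak n^k\le C\Lambda^k\delta^2h^pR^{-q}\log^MR .$$

Relative to $\mathfrak n^j/j!$, a configuration of $j$ points has mixture density
$$p_\iota=E\Big[e^{-\int I_\iota d\mathfrak n}\prod_{i\le j}I_\iota(o_i)\Big]\ge e^{-2\Lambda}2^{-j}.$$
Expanding the exponential gives $p_1-p_0=\sum_{l\ge0}\frac{(-1)^l}{l!}\int\Delta_{j+l}\,d\mathfrak n^l$. By the Cauchy–Schwarz inequality, $(p_1-p_0)^2\le e^\Lambda\sum_l\frac1{l!}\int\Delta_{j+l}^2\,d\mathfrak n^l$. Hence the squared Hellinger distance in the cell is at most
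$$e^{3\Lambda}\sum_k\frac{3^k}{k!}\int\Delta_k^2\,d\mathfrak n^k\le C\big(\Lambda\delta^2h^pR^{-q}\log^Mn+\Lambda^{M+1}\big).$$
By (11), the sum over cells is $O(n^{-\varepsilon}\log^Mn+n^{1-\varepsilon M})\to0$. The triangle inequality over the $2^q$ families shows that the mixtures merge. Their values of $m(x_0)$ differ by $\delta$, and $\varepsilon$ is arbitrarily small. ■

### A.3 Proofs of Lemmas

PROOF OF LEMMA 1. Assumption A3 and the positivity of $\psi'$ give
$$\partial_t\Psi(t,w_0)\ge c\quad\text{for }|t-t_*|\le\kappa/2.\tag{12}$$
In particular $\sigma\ge c$. Whp every bin contains at least $n^{1/3}$ observations. Apply the Dvoretzky–Kiefer–Wolfowitz inequality in each bin, and use the bounded variation of $\psi$, equation (2) and A2. This shows that whp, for some $c>0$,
$$\sup_z\sup_{u\ge0}|\hat\Psi_z(u)-\Psi(m(z,w_0)-u,w_0)|\le n^{-c}.$$
The minimum in Step 1 is therefore within $n^{-c}$ of $\Psi(t_*-3\eta,w_0)$. Monotonicity and (12) give the bound on $\tilde g$, after decreasing $c$. The bound on $\mu$ follows by composition, because $\bar m\in C^\beta$ and $\alpha<\beta$. When $q=0$, $\mu$ is constant.

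Averaging over $B$ gives $t(w_0)=t_*-3\eta+O(n^{-c})$. Since $b$ is polynomially small, $\hat c+\theta=m-t\ge2\eta$ on the set in (b). So $\hat c+\vartheta\ge0$. By (2) and its analogue for $\psi'$, the two expectations are $\Psi$ and $\partial_t\Psi$ evaluated at $(t(w)+\theta(x)-\vartheta,\,w)$.

Now $\partial_t^2\Psi$ is bounded, and $|\Psi(\cdot,w)-\Psi(\cdot,w_0)|\le Cb^{\min(\alpha,1)}$. A difference quotient with step $b^{\min(\alpha,1)/2}$ gives
$$|\partial_t\Psi(\cdot,w)-\partial_t\Psi(\cdot,w_0)|\le Cb^{\min(\alpha,1)/2}=o(\eta).$$
Thus $\partial_t\Psi(t(w)+v,w)=\sigma+O(\eta)$ for $|v|\le2\eta$. The mean value theorem completes the proof. ■

PROOF OF LEMMA 2. If $q=0$, the difference is zero. If $\alpha\le1$, there is one node and the difference is $O(\ell_0^\alpha)$.

If $\alpha>1$, subtract from $\mu$ its Taylor polynomial, which interpolation reproduces. On the cell, the remainder is $O(\ell^\alpha)$ and has gradient $O(\ell^{\alpha-1})$. Its interpolant also has gradient $O(\ell^{\alpha-1})$. Their difference vanishes at the first node, so it is $O(\ell_0\ell^{\alpha-1})$ at a covered point. Now use (3). ■

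PROOF OF LEMMA 3. By Lemma 1(a), $\hat c+\theta-\tilde g=o(\eta)$ on $B\times\mathcal W$. This gives the first assertion. Take piecewise Taylor polynomials of $\theta$ and subtract their average over $z$. The result is a function $\theta^\circ\in\mathcal S$ with $\|\theta^\circ-\theta\|_\infty\le C\delta$. It lies in $\Theta$ for large $n$.

Put $N=\nu b^q\pi$, so that $N/J\asymp\delta^{-2}$ by (3). Cells are complete independently, with probability $\asymp\pi$. Whp there are at most $CN$ complete cells, and at least $cN$ in each subcube $\mathcal V_l$ of $\mathcal W$.

Condition on the values of $W$ and $I(Z\in B)$ in blocks 2 and 3. The selected $Z$'s are then independent, with densities on $B$ bounded above and away from zero. For $u\in\mathcal S$, the constraint $\int_Bu\,dz=0$ gives
$$E(\Delta_Qu)^2\ge\operatorname{var}u(Z_i,W_i)\ge c\int_Bu(z,W_i)^2dz .$$
Consider the quadratic forms $\sum_Q(\Delta_Qu)^2$ and $\sum_ju(X_j)^2$, where $j$ runs over all selected observations in complete cells. By (6) and (7), both have conditional means between $cN\|u\|^2$ and $CN\|u\|^2$. Each cell contributes at most $CJ\|u\|^2$.

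We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Take a sum of independent positive semidefinite matrices of dimension $N_0$ and norm at most $R_0$, whose mean has eigenvalues in $[\mu_1,\mu_2]$. Its eigenvalues lie in $[\mu_1/2,6\mu_2]$ except with probability at most $2N_0e^{-\mu_1/(8R_0)}$. Here $N_0\le CJ$, and $N/J$ grows as a power of $n$. So whp, for all $u\in\mathcal S$,
$$\sum_Q(\Delta_Qu)^2\ge cN\|u\|^2,\qquad\sum_ju(X_j)^2\le CN\|u\|^2.\tag{13}$$

Now condition on all regressors, assume (13), and let $\bar{\mathcal M}$ be the conditional mean of $\mathcal M$. We can write
$$\mathcal M-\bar{\mathcal M}=\sum_jv_j(u)U_j(\vartheta).$$
Here $v_j$ is linear in $u$, with $\sum_jv_j(u)^2\le CN\|u\|^2$. The $U_j(\vartheta)$ are independent, centered, bounded, and Lipschitz in $\|\vartheta\|_\infty$.

By Hoeffding's inequality, this process has sub-Gaussian increments for the metric $C\sqrt N(\|u-u'\|+\|\vartheta-\vartheta'\|_\infty)$. It vanishes at $u=0$. Its index set has bounded diameter in a normed space of dimension $O(J)$, so its entropy at radius $\epsilon$ is at most $CJ\log(C/\epsilon)$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives
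$$E\sup_{\vartheta\in\Theta,\ \|u\|\le1}|\mathcal M-\bar{\mathcal M}|\le C\sqrt{NJ}\le CN\delta .$$

Write $v=\theta^\circ-\vartheta\in\mathcal S$. Lemma 1(b), Lemma 2, (13) and the Cauchy–Schwarz inequality give, for $\|u\|\le1$,
$$\bar{\mathcal M}(\vartheta,u)=\sigma\sum_Q\Delta_Qu\,\Delta_Qv+O\big(N(\eta\|v\|+\delta)\big).$$
The criterion is therefore $O_p(N\delta)$ at $\theta^\circ$, and hence also at $\hat\vartheta$. At $\hat\vartheta$, take $u=v/\|v\|$ if $v\neq0$. Then (13) gives $(c\sigma-C\eta)\|v\|=O_p(\delta)$. The result follows from (7). ■

PROOF OF LEMMA 4. Rescale $Q$ to the unit cube.

*An interpolant.* Let $\varphi_0$ be smooth, radial and nonincreasing in $|y|$, equal to 1 for $|y|\le\sqrt q$ and to 0 for $|y|\ge2\sqrt q$. Put $\varphi(y)=\varphi_0(y)-\varphi_0(2y)$. Then $\varphi\ge0$, and $\sum_{s\ge0}\varphi(2^sy)=1$ for $0<|y|\le\sqrt q$. Let $\Phi_s(y)=\varphi(2^sy)\,y/|y|^2$. For $\mathbf x=(x_1,\dots,x_k)$, define
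$$v_{\mathbf x}(u)=\tilde\chi(u)\sum_{i}a_Q(x_i)\sum_{\mathbf s}\prod_{j\ne i}(u-w_j)\cdot\Phi_{s_j}(w_i-w_j),$$
$$\omega_i=\sum_{\mathbf s}\prod_{j\ne i}\varphi\big(2^{s_j}(w_i-w_j)\big).$$
The sums run over vectors $\mathbf s=(s_j)_{j\ne i}$ of nonnegative integers with $2^{|\mathbf s|}\le R$, where $|\mathbf s|=\sum_js_j$. By construction, $\omega_i\in[0,1]$ and $v_{\mathbf x}(w_i)=a_Q(x_i)\omega_i$.

Suppose the points are distinct and $\omega_i\ne1$. Then some $\mathbf s$ with $2^{|\mathbf s|}>R$ satisfies $|w_i-w_j|\le2\sqrt q\,2^{-s_j}$ for all $j\ne i$. Summing the volumes $C2^{-q|\mathbf s|}$ proves (b).

*Product representations.* Say that a function of $(x_1,\dots,x_k;u_1,\dots,u_j)$ has *cost* at most $c$ if it equals a countable sum
$$\sum_rc_r\prod_{i\le k}g_{ri}(x_i)\prod_{l\le j}\xi_{rl}(u_l),$$
with factors in the unit balls of $E_1$ and $E_2$, and with $\sum_r|c_r|\le c$. Costs multiply when we multiply functions that share the $x$ variables and have different $u$ variables.

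We have $\Phi_s(y)=2^s\Phi_0(2^sy)$, with $\Phi_0$ smooth and compactly supported. On a fixed large torus, the absolute Fourier coefficients of $\Phi_s$ therefore sum to at most $C2^s$. Expanding in sines and cosines shows that $\Phi_s(w_i-w_j)$ has cost at most $C2^s$. Hence $v_{\mathbf x}(u)$ has cost at most $CR\log^MR$.

Fix $(g_0,\xi_0)\in\mathcal U$ and put $\xi_{\mathbf x}=\xi_0+(\delta/\rho)(1+\rho\xi_0)v_{\mathbf x}$. Then
$$1+\rho\xi_{\mathbf x}=(1+\rho\xi_0)(1+\delta v_{\mathbf x}).\tag{14}$$
For $0\le k,j\le M$, define
$$t_{kj}=\prod_{i\le k}g_0(x_i)\Big\{\prod_{l\le j}\xi_{\mathbf x}(u_l)-\prod_{l\le j}\xi_0(u_l)\Big\}.$$
This function is symmetric in the $x_i$ and in the $u_l$, and it vanishes if $k=0$ or $j=0$. Its cost is $O((\delta/\rho)R\log^MR)=O(n^{-\varepsilon}\log^Mn)$, uniformly in $(g_0,\xi_0)$.

*Signed measures with these moments.* Given $g_1,\dots,g_k$ in the unit ball of $E_1$, put $g=y_0+\sum_iy_ig_i$. The product $\prod_{i\le k'}g(x_i)$ is a homogeneous polynomial of degree $k'$ in $y$. Apply $\partial_{y_1}\cdots\partial_{y_k}$ at $y=0$. The result is zero if $k'\ne k$, and is $k!$ times the symmetrization of $\prod_ig_i(x_i)$ if $k'=k$.

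On polynomials of degree at most $M$, this linear functional is a fixed finite combination of evaluations at points of the open set $\{|y_0-1|+\sum_i|y_i|<\tau\}$. The same construction works in $E_2$, with no $y_0$ and with $\sum_l|y_l|<1$.

Take products of the two constructions, and sum over the terms of all the $t_{kj}$. This yields a countably supported signed measure $T_{g_0,\xi_0}$ on $\mathcal U$ such that
$$\int\prod_{i\le k}g(x_i)\prod_{l\le j}\xi(u_l)\,dT_{g_0,\xi_0}=t_{kj}\qquad(k,j\le M).\tag{15}$$
Its total variation is $O(n^{-\varepsilon}\log^Mn)$, hence at most $1/2$ for large $n$.

*Positivity.* Regard $T$ as a kernel acting on measures, with variation kernel $|T|$. Let $\Pi$ be the point mass at $(1,0)$, and let $\Pi_1$ be $\sum_{r\ge0}|T|^r\Pi$ normalized to have mass one. Then $|T|\Pi_1\le\Pi_1$. So $\Pi_0=\Pi_1+T\Pi_1$ is nonnegative, and it has mass one because $t_{00}=0$.

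Finally, expand $\prod_{i\in S}\{1+\rho\xi(w_i)\}$ and apply (15) with the $u_l$ taken among the $w_i$. By (14),
$$\int\mathfrak m\,dT_{g_0,\xi_0}=\Big[\prod_{i\in S}\{1+\delta a_Q(x_i)\omega_i\}-1\Big]\mathfrak m(g_0,\xi_0).$$
Integrating against $\Pi_1$ proves (a). ■
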